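# Linearizing Link Level Graph Neural Networks with a Single Walk Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linearization theorem behind link level implicit graph neural networks (LIGNN): a quadratic message passing layer on node pairs and its linearized version have the same maximum discriminative power. The known proof translates networks into weighted Horn clauses and back. We instead exhibit one network that belongs to both families and dominates every member of either family up to a given depth. The proof consists of two short inductions, gives explicit 0/1 weights, and works for all graphs at once. We also determine exactly which input maps the theorem allows, and show that our depth bound is optimal.

## 1. Introduction

Link level graph neural networks keep a representation for every pair of nodes. In networks modeled on the 2-FWL test, the pair $(s,t)$ is updated from the pairs $(s,e)$ and $(e,t)$, so all pairs must be stored together (Maron et al., 2019). The LIGNN paper (Anonymous, n.d.) replaces the representation of $(e,t)$ by its input feature. The layer then becomes linear, and each source $s$ can be processed separately. The main theorem of that paper, its Theorem 3.2, says that this replacement costs no discriminative power.

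However, the proof given there is indirect. It defines a language of Horn clauses with counting and an iterative semantics for it. It then proves a cycle of three implications:

1. A block matrix construction embeds the linear system in the nonlinear one.
2. The nonlinear system is compiled into clauses.
3. The clauses are unrolled, and one of them is rewritten with auxiliary predicates and compiled into a linear system.

The last network depends on the two links to be separated, whereas the theorem asks for one network that serves all links.

We show that neither system needs to be translated into anything. Our contributions are the following:

- We prove both directions together, using a single encoder that lies in both families. The proof uses only matrix multiplication and cites no other result.
- We settle the role of the input map, which the original statement leaves unspecified. Any input map is allowed if the linear layer can read its values, as the original proof assumes. If that layer reads only raw features, the theorem holds exactly for linear input maps.
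- We show that $2^l-1$ linear layers suffice to match $l$ nonlinear layers, and that fewer do not.

**Paper outline** Section 2 fixes notation. Section 3 presents the encoder and the theorem. Section 4 examines input maps and depth, and Section 5 discusses earlier work. The whole proof of the theorem is Appendix A. Appendix B concerns only its sharpness.

## 2. Preliminaries

### 2.1. Problem Statement

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and directed. Each pair $(s,t)\in\mathcal V\times\mathcal V$ carries a feature $\boldsymbol x_{s,t}\in\mathbb R^d$, which is zero outside $\mathcal E$. The dimension $d$ is fixed and the number of nodes is unrestricted. A *link* is a triple $(\mathcal G,s,t)$ with $s,t\in\mathcal V$, and an *encoder* is a function on links. We use the order on encoders from the LIGNN paper.

**Definition 2.1.** An encoder $f'$ *dominates* an encoder $f$, written $f'\succeq f$, if any two links with the same value under $f'$ have the same value under $f$. The links may come from different graphs.

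### 2.2. Message passing on node pairs

Both systems start from $\boldsymbol z^{(0)}_{s,t}=f_I(\boldsymbol x_{s,t})$, where $f_I:\mathbb R^d\to\mathbb R^m$ is the *input map*. The *nonlinear system* is

$$
\boldsymbol z^{(n+1)}_{s,t}=\boldsymbol W_1\sum_{e\in\mathcal V}\big(\boldsymbol W_3\boldsymbol z^{(n)}_{s,e}\big)\odot\big(\boldsymbol W_4\boldsymbol z^{(n)}_{e,t}\big)+\boldsymbol W_2\boldsymbol z^{(n)}_{s,t},\tag{1}
$$

and the *linear system* is

$$
\boldsymbol z^{(n+1)}_{s,t}=\boldsymbol W_1\sum_{e\in\mathcal V}\big(\boldsymbol W_3\boldsymbol z^{(n)}_{s,e}\big)\odot\big(\boldsymbol W_4'\boldsymbol x_{e,t}\big)+\boldsymbol W_2\boldsymbol z^{(n)}_{s,t}.\tag{2}
$$

Here $\odot$ is the entrywise product. The weights $\boldsymbol W_1\in\mathbb R^{m\times r}$, $\boldsymbol W_2\in\mathbb R^{m\times m}$, $\boldsymbol W_3,\boldsymbol W_4\in\mathbb R^{r\times m}$ and $\boldsymbol W_4'\in\mathbb R^{r\times d}$ are shared by all layers and all graphs.

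A choice of widths $m,r$, input map and weights defines the encoder $(\mathcal G,s,t)\mapsto\boldsymbol z^{(l)}_{s,t}$ of *depth* $l$. We call it a *nonlinear encoder* or a *linear encoder* according to the system used. As in the original proof, two encoders being compared may have different widths.

## 3. The walk encoder

### 3.1. A matrix formulation

We call $1,\dots,d$ *letters*. For a letter $a$ and a hidden coordinate $j$, define matrices indexed by nodes:

$$
\boldsymbol A_a[s,t]=\boldsymbol x_{s,t}[a],\qquad \boldsymbol Z_j[s,t]=\boldsymbol z_{s,t}[j].
$$

We call $\boldsymbol Z_j$ a *channel*. Words are always nonempty. For a word $w=a_1\cdots a_n$, put $\boldsymbol A_w=\boldsymbol A_{a_1}\cdots\boldsymbol A_{a_n}$.

**Definition 3.1.** The *walk encoder* of order $k$ is

$$
P_k(\mathcal G,s,t)=\big(\boldsymbol A_w[s,t]\big)_{1\le |w|\le k}.
$$

For one-hot features, $\boldsymbol A_w[s,t]$ counts the walks from $s$ to $t$ whose edge types spell $w$.

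### 3.2. One network for both systems

**Theorem 3.2.** *Let $f$ be an encoder of depth $l$ from either system, with input map $f_I$, and let $L=2^l-1$.*

*(a) If $f_I$ is linear, there are a nonlinear encoder $f_1^{(L)}$ and a linear encoder $f_2^{(L)}$, both of depth $L$, such that*

$$
f_1^{(L)}=f_2^{(L)}=P_{2^l}\succeq f .
$$

*Both start from $\boldsymbol x_{s,t}$ padded with zeros. Their weights have entries in $\{0,1\}$ and depend only on $d$ and $l$.*

*(b) If $f_I$ is arbitrary, the same holds with the features $\boldsymbol x_{s,t}$ replaced by $\bar{\boldsymbol x}_{s,t}=(\boldsymbol x_{s,t},f_I(\boldsymbol x_{s,t}))\in\mathbb R^{d+m}$.*

Taking $f$ from each system in turn gives the two directions of the linearization theorem.

The idea is that a layer only adds and multiplies matrices, so $P_{2^l}$ determines everything computed in $l$ layers. In turn, $P_{2^l}$ is computed by the update

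$$
\boldsymbol Z_a\leftarrow\boldsymbol Z_a,\qquad \boldsymbol Z_{wa}\leftarrow\boldsymbol Z_w\boldsymbol Z_a .
$$

The right factor $\boldsymbol Z_a$ is a hidden channel, so this is a nonlinear system. That factor always equals the input $\boldsymbol A_a$, so it is also a linear system. Appendix A gives the complete proof.

## 4. Analysis

### 4.1. Input maps

Eq. 1 sees the features only through its input map. The encoder $f_1^{(L)}$ in part (b) is therefore an ordinary nonlinear encoder on the original features. So every linear encoder is dominated by a nonlinear one, with no condition on $f_I$.

In the other direction, the linear layer needs access to the initial values. The original proof assumes this implicitly: it initializes hidden predicates with input predicates, and later lets the linear layer multiply by those predicates. Part (b) makes this convention explicit. Without it, part (a) cannot be extended to any further input map.

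**Proposition 4.1.** *Suppose $f_I:\mathbb R^d\to\mathbb R^m$ is not linear. Then some nonlinear encoder with input map $f_I$ and depth at most $2$ separates two links that no linear encoder on the raw features separates, whatever its widths, depth and input map.*

For example, with $f_I\equiv1$, one nonlinear layer counts the nodes of an edgeless graph. Eq. 2 passes no messages on such a graph. The general case is in Appendix B.1.

*Remark 4.2.* On one-hot features, every $f_I$ with $f_I(\boldsymbol 0)=\boldsymbol 0$ agrees with a linear map, so part (a) applies. One can also keep a prescribed injective linear input map. In that case $\boldsymbol x$ and $f_I(\boldsymbol x)$ are linear functions of each other, and using $f_I(\boldsymbol x)$ as the features gives dominating encoders that start from $f_I(\boldsymbol x)$ padded with zeros.

### 4.2. Depth

If $f$ is a linear encoder, each layer lengthens words by at most one letter. The same proof then works with $P_{l+1}$ and $L=l$. If $f$ is a nonlinear encoder, the depth in Theorem 3.2 is optimal.

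**Proposition 4.3.** *For every $l$ there is a nonlinear encoder of depth $l$, with the identity as input map, that is dominated by no linear encoder of depth less than $2^l-1$.*

The proof is in Appendix B.2.

## 5. Related Works

**The linearization theorem** The theorem is due to Anonymous (n.d.), whose proof is the only earlier one we know. Three of its ideas reappear here in matrix form: expanding a network into chains, building a chain one factor at a time, and keeping a copy of the features in the hidden state. Our contribution is to combine them in one encoder common to both families. This removes the clause language, both translations, the choice of a separating clause, and the separate construction for the converse.

**Walks and higher-order GNNs** The closest technique is that of Lichter et al. (2019). They show that counting colored walks separates the same pairs as the algebra generated by the color matrices (their Lemma 9). They also show that logarithmically many 2-FWL rounds capture walks of a given length (their Lemma 3). Our first step uses the same linear-span and doubling reasoning. Geerts (2020) transfers walk refinement to neural networks, and Hu et al. (2022) and Huang et al. (2023) analyze link predictors through Weisfeiler–Leman tests. These works allow injective or general nonlinear updates, which Eq. 1 and Eq. 2 lack.

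**Noncommutative polynomials** Polynomials in several adjacency matrices serve as graph filters in Butler et al. (2022) and Velasco et al. (2024). Toth et al. (2022) summarize walks using tensor-valued adjacency matrices. Using one state for each word is the classical prefix-tree construction for weighted automata (see Berstel & Reutenauer, 2011). Rabusseau et al. (2018) identify such automata with linear second-order recurrent networks.

**Rule learning** Neural LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) evaluate chain rules as products of adjacency matrices. Theorem 2 of the latter shows that its model represents any finite weighted set of chain rules. This correspondence explains why matrix products can replace the clauses of the original proof.

## 6. Discussion and Conclusion

**Limitations.** Like the original theorem, ours places no restriction on width, and the walk encoder is wide: it has $d+d^2+\dots+d^{2^l}$ channels. To separate just two given links, it is enough to keep the letters and the prefixes of one separating word, which takes at most $d+2^l-1$ channels. Both theorems concern finitely many layers, and neither addresses the normalized fixed point model.

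**Conclusion.** Every encoder of either system is a linear function of a walk encoder, and every walk encoder belongs to both systems. These two facts prove the linearization theorem, with explicit weights and optimal depth.

## References

Anonymous. Link level implicit graph neural networks. Manuscript submitted to ICML, n.d.

Berstel, J. and Reutenauer, C. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Butler, L., Parada-Mayorga, A., and Ribeiro, A. Convolutional learning on multigraphs. arXiv:2209.11354, 2022.

Geerts, F. Walk message passing neural networks and second-order graph neural networks. arXiv:2006.09499, 2020.

Hu, Y., Wang, X., Lin, Z., Li, P., and Zhang, M. Two-dimensional Weisfeiler-Lehman graph neural networks for link prediction. arXiv:2206.09567, 2022.

Huang, X., Romero, M., Ceylan, İ. İ., and Barceló, P. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. In *NeurIPS*, 2023.

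Lichter, M., Ponomarenko, I., and Schweitzer, P. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. arXiv:1905.03008, 2019.

Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. Provably powerful graph networks. In *NeurIPS*, 2019.

Rabusseau, G., Li, T., and Precup, D. Connecting weighted automata and recurrent neural networks through spectral learning. arXiv:1807.01406, 2018.

Sadeghian, A., Armandpour, M., Ding, P., and Wang, D. Z. DRUM: End-to-end differentiable rule mining on knowledge graphs. In *NeurIPS*, 2019.

Toth, C., Lee, D., Hacker, C., and Oberhauser, H. Capturing graphs with hypo-elliptic diffusions. arXiv:2205.14092, 2022.

Velasco, M., O'Hare, K., Rychtenberg, B., and Villar, S. Graph neural networks and non-commuting operators. arXiv:2411.04265, 2024.

Yang, F., Yang, Z., and Cohen, W. W. Differentiable learning of logical rules for knowledge base reasoning. In *NeurIPS*, 2017.

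## A. Proof of Theorem 3.2

Let $k=2^l$ and suppose first that $f_I$ is linear. We show that $P_k\succeq f$, and that both systems compute $P_k$ in $k-1$ layers.

*Proof.* **Step 1: $P_k$ dominates $f$.** In each coordinate, the sum over $e$ in Eq. 1 or Eq. 2 is a matrix product. So every new channel is a linear combination of old channels $\boldsymbol Z_i$ and of products $\boldsymbol Z_i\boldsymbol Z_j$ or $\boldsymbol Z_i\boldsymbol A_a$, with coefficients fixed by the weights.

The initial channels are linear combinations of the $\boldsymbol A_a$. Since $\boldsymbol A_u\boldsymbol A_v=\boldsymbol A_{uv}$, a layer at most doubles the maximum word length. By induction, every channel at depth $l$ has the form

$$
\sum_{1\le|w|\le k}c_w\boldsymbol A_w ,
$$

with coefficients $c_w$ independent of the graph. Thus $f$ is a fixed linear function of $P_k$, and $P_k\succeq f$.

**Step 2: both systems compute $P_k$.** Take one channel for each word of length at most $k$. Start with $\boldsymbol Z_a=\boldsymbol A_a$ for each letter $a$, and with all other channels zero. In each layer, update simultaneously

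$$
\boldsymbol Z_a\leftarrow\boldsymbol Z_a,\qquad \boldsymbol Z_{wa}\leftarrow\boldsymbol Z_w\boldsymbol Z_a\qquad(1\le|w|<k).
$$

This is Eq. 1 with $r=m$, $\boldsymbol W_1=\boldsymbol I$ and

$$
\boldsymbol W_2[a,a]=\boldsymbol W_3[wa,w]=\boldsymbol W_4[wa,a]=1,
$$

all other entries being zero. Since $\boldsymbol Z_a=\boldsymbol A_a$ throughout, the same states satisfy Eq. 2, where $\boldsymbol W_4'$ consists of the $d$ letter columns of $\boldsymbol W_4$.

After $n$ layers, $\boldsymbol Z_w=\boldsymbol A_w$ for every channel with $|w|\le n+1$. Indeed, this always holds for letters, and whenever $\boldsymbol Z_w=\boldsymbol A_w$, the next layer gives $\boldsymbol Z_{wa}=\boldsymbol A_w\boldsymbol A_a=\boldsymbol A_{wa}$. So the state after $k-1$ layers is $P_k$, which proves (a).

Neither step used that features vanish outside $\mathcal E$. For arbitrary $f_I$, both $\boldsymbol x$ and $f_I(\boldsymbol x)$ are linear functions of $\bar{\boldsymbol x}$. The same argument applied to the features $\bar{\boldsymbol x}$ therefore proves (b). □

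## B. Proof of Prop. 4.1 and 4.3

We use one observation about each system.

For the nonlinear system, take $r=1$ and $\boldsymbol W_2=\boldsymbol 0$, and let $\boldsymbol W_1=\boldsymbol W_3^T=\boldsymbol W_4^T$ be the $j$-th unit vector. Each layer then squares the matrix $\boldsymbol Z_j$.

For a linear encoder with any input map $h$, fix the source $s$ and write $\boldsymbol y_v^{(n)}=\boldsymbol z_{s,v}^{(n)}$. Then

$$
\boldsymbol y_v^{(0)}=h(\boldsymbol x_{s,v}),\qquad
\boldsymbol y_v^{(n+1)}=\boldsymbol W_2\boldsymbol y_v^{(n)}+\sum_{e:(e,v)\in\mathcal E}B\big(\boldsymbol y_e^{(n)},\boldsymbol x_{e,v}\big),\tag{3}
$$

where $B(\boldsymbol y,\boldsymbol x)=\boldsymbol W_1\big((\boldsymbol W_3\boldsymbol y)\odot(\boldsymbol W_4'\boldsymbol x)\big)$ is bilinear.

### B.1. Proof of Prop. 4.1

*Proof.* Suppose the conclusion fails. Let $g$ be a coordinate of $f_I$ and put $\boldsymbol G[s,t]=g(\boldsymbol x_{s,t})$. Squaring this channel gives $\boldsymbol G^2$ at depth $1$ and $\boldsymbol G^4$ at depth $2$. So any two links that no linear encoder separates have equal entries in $\boldsymbol G^2$, and also in $\boldsymbol G^4$. We deduce that $g$ is linear. We may assume $g(\boldsymbol c)\ne0$ for some $\boldsymbol c$.

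(I) (Value at zero). On an edgeless graph with $N$ nodes, Eq. 3 gives $\boldsymbol y_t^{(n)}=\boldsymbol W_2^{\,n}h(\boldsymbol 0)$, which is independent of $N$. Since $\boldsymbol G^2[s,t]=Ng(\boldsymbol 0)^2$, we get $g(\boldsymbol 0)=0$.

(II) (Additivity). Take the path $s\to u\to t$ with features $\boldsymbol c,\boldsymbol p$, together with the path $s\to v\to t$ with features $\boldsymbol c,\boldsymbol q$. By Eq. 3, $\boldsymbol y_u^{(n)}=\boldsymbol y_v^{(n)}$, and this vector is independent of $\boldsymbol p,\boldsymbol q$. So $\boldsymbol y_t^{(n)}$ depends on $\boldsymbol p,\boldsymbol q$ only through their sum. On the other hand,

$$
\boldsymbol G^2[s,t]=g(\boldsymbol c)\big(g(\boldsymbol p)+g(\boldsymbol q)\big).
$$

Comparing $(\boldsymbol p,\boldsymbol q)$ with $(\boldsymbol p+\boldsymbol q,\boldsymbol 0)$ shows that $g$ is additive.

(III) (Homogeneity). Take the path $s\to v_1\to v_2\to v_3\to t$ with features $\boldsymbol c,\boldsymbol c,\boldsymbol p,\boldsymbol q$. Add a node $u$ whose only edge is $u\to t$, with feature $-\boldsymbol q$. Put $\boldsymbol\delta^{(n)}=\boldsymbol y_{v_3}^{(n)}-\boldsymbol y_u^{(n)}$. Then $\boldsymbol\delta^{(0)}=\boldsymbol 0$, $\boldsymbol y_t^{(0)}=h(\boldsymbol 0)$, and

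$$
\boldsymbol\delta^{(n+1)}=\boldsymbol W_2\boldsymbol\delta^{(n)}+B\big(\boldsymbol y_{v_2}^{(n)},\boldsymbol p\big),\qquad
\boldsymbol y_t^{(n+1)}=\boldsymbol W_2\boldsymbol y_t^{(n)}+B\big(\boldsymbol\delta^{(n)},\boldsymbol q\big).
$$

Since $\boldsymbol y_{v_2}^{(n)}$ is independent of $\boldsymbol p,\boldsymbol q$, the vector $\boldsymbol y_t^{(n)}$ is a constant plus a bilinear function of $(\boldsymbol p,\boldsymbol q)$. It therefore takes the same value at $(\lambda\boldsymbol p,\boldsymbol c)$ and $(\boldsymbol p,\lambda\boldsymbol c)$ for every real $\lambda$. As $\boldsymbol G^4[s,t]=g(\boldsymbol c)^2g(\boldsymbol p)g(\boldsymbol q)$, we obtain

$$
g(\lambda\boldsymbol p)=\sigma(\lambda)g(\boldsymbol p),\qquad\text{where }\sigma(\lambda)=g(\lambda\boldsymbol c)/g(\boldsymbol c).
$$

By (II), $\sigma$ is additive, and $\sigma(1)=1$, so $\sigma$ fixes the rationals. Taking $\boldsymbol p=\lambda\boldsymbol c$ gives $\sigma(\lambda^2)=\sigma(\lambda)^2\ge0$, so $\sigma$ is nondecreasing. Hence $\sigma(\lambda)=\lambda$ for all real $\lambda$.

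Every coordinate of $f_I$ is thus linear, a contradiction. □

### B.2. Proof of Prop. 4.3

*Proof.* Let $k=2^l$. Take the path $s=v_0\to v_1\to\dots\to v_k=t$, with the first unit vector as the feature of every edge. Form a second graph by deleting the edge $v_0\to v_1$. Squaring the first channel $l$ times gives $\boldsymbol A_1^k[s,t]$, which is $1$ in the first graph and $0$ in the second.

For any linear encoder, the vectors $\boldsymbol y_{v_j}^{(0)}$ agree in the two graphs for $j>1$. By Eq. 3 and induction, the vectors $\boldsymbol y_{v_j}^{(n)}$ agree for $j>n+1$. A linear encoder of depth $L$ can therefore separate the two links only if $L\ge k-1$. □
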